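\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\K}{\mathsf{K}_J}

\begin{document}

\title{Inverse Filtering with Unknown Forward Filter and Actions:\\ A Universal Filter and the Price of Non-Linearity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An inverse filter lets a defender estimate what an adversary has inferred about the defender's state. Existing inverse filters either assume the adversary's forward filter and action function, or fit them to data with no guarantee of approaching the optimal inverse filter. In this paper, we characterize the minimax regret when both are arbitrary and unknown, and only the defender's stable dynamics and the sensor model are given. We construct a \textit{universal inverse filter} whose regret is asymptotically at most the adversary's own excess tracking error, and show that no filter can guarantee less. The rate of convergence over $N$ steps is governed, from above and below, by how well polynomials of degree proportional to $\log N$ approximate the optimal forward filter. This gives a dichotomy for invertible linear sensors. The rate is polynomial if the dynamics are affine. For all other dynamics in our class, it lies between $\exp(-C(\log N)^{1/2})$ and $\exp(-c(\log N)^{1/3})$, and the exponent $1/2$ is exact for periodic non-linearities. For constant-modulus sensors, such as that of an FM demodulator, no filter attains the limit.
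\end{abstract}

\section{Introduction}
In \textit{inverse cognition} \cite{kr}, an `adversary' such as a radar tracks a `defender' with a forward filter and acts on the resulting estimate. The defender knows its own trajectory and sees the actions in noise. Its task is to recover the adversary's estimate. Inverse filters have been derived for linear Gaussian models \cite{kr} and hidden Markov models \cite{mattila}. For non-linear models, Singh, Chattopadhyay and Mishra obtained inverses of the extended Kalman filter (EKF) \cite{part1} and of its second-order, Gaussian-sum and dithered variants \cite{part2}, as well as an inverse particle filter \cite{ipf}.

These derivations start from the adversary's filter and action function, which a defender rarely knows. This difficulty was raised in \cite[Sec.~V]{part2}, where a reproducing kernel Hilbert space-based EKF (RKHS-EKF) was proposed to learn them online. Further kernel-based and differentiable filters followed, with stability conditions for the former \cite{ipf,thesis}. Parametric estimation of the adversary's sensor is treated in \cite{kr,mattila}. To our knowledge, no prior work shows that a defender who is ignorant of the forward filter and the action function can match one who knows them, or says how much data this requires. The obstacle is that the defender never sees the quantity it is estimating, and so cannot evaluate the error of a candidate filter.

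We answer both questions. Our main contributions are:\\
\textbf{1) Universal inverse filter (U-IF).} We give one recursion that competes with the best sliding-window inverse filter designed with full knowledge of the adversary. The forward filter may be adaptive, randomized or discontinuous, and need not forget its past. The action may be scalar and non-invertible. The limiting regret is at most the amount $\Delta$ by which the adversary's mean-squared error (MSE) exceeds the minimum MSE.\\
\textbf{2) Converse.} No inverse filter can guarantee a limiting regret below $\Delta$. For each system, the remaining regret is bounded on both sides in terms of one quantity, the polynomial approximation error of the optimal forward filter.\\
\textbf{3) Price of non-linearity.} With an invertible linear sensor, regret $\Delta+\varepsilon$ is reached in a number of steps polynomial in $1/\varepsilon$ if and only if the dynamics are affine. Any non-linearity, however weak, raises this number to at least $\exp(c\log^2(1/\varepsilon))$, and $\exp(C\log^3(1/\varepsilon))$ steps always suffice. For constant-modulus sensors, no number of steps suffices.

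Our proofs use several known ideas. Learning from unbiased estimates of an unobserved loss underlies universal filtering over a \textit{known} channel \cite{weissman}; here the channel to the observed actions is unknown. The relation between the defender's state and the adversary's measurement is a Berkson error model, for which deconvolution is standard \cite{dhq}. We use online gradient descent \cite{zinkevich}, the curvature of the squared loss \cite{clw}, and interleaving to handle delay \cite{wo}. Duality between polynomial approximation and lower bounds appears in \cite{lns,dkpz}; see also \cite{pw}. For static Gaussian channels, derivative bounds for the posterior mean yield polynomial approximations in \cite{gkl}, and its complex singularities are studied in \cite{miyatake,regularity}. In the scalar case it is a polynomial only for Gaussian priors \cite{ac}. We need quantitative versions of these facts for filters with infinite memory.

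Section~\ref{sec:model} states the model and the regret criterion. Section~\ref{sec:uif} constructs U-IF, and Section~\ref{sec:regret} gives the upper and lower bounds. Section~\ref{sec:rates} evaluates them for linear and non-linear systems, and Section~\ref{sec:summary} concludes. The proofs are in the appendices.

We write $x_{i:j}$ for the stacked vector $(x_i,\ldots,x_j)$, $x$ for the whole trajectory, $[a]_i$ for a component, $e_i$ for a basis vector, and $\|\cdot\|$ for the Euclidean norm of a vector or tensor. The density of $\mathcal{N}(0,tI)$, in the dimension of its argument, is $\gamma_t$, and $\|P\|_\gamma^2=\int\|P\|^2\gamma_1$. The map $\mathrm{clip}_r$ is the projection onto the ball of radius $r$. Positive constants $c,C$ may change from line to line. They depend only on the system and on the bound $B$ below, and also on the window parameter $\kappa$ in bounds expressed through $N$. They never depend on $N$, $\Delta$ or the adversary.

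\section{Desiderata for Inverse Filtering under Uncertainty}\label{sec:model}
We use the model of \cite{part2}. For $k\in\mathbb{Z}$,
\begin{equation}\label{eq:model}
x_{k+1}=f(x_k)+w_k,\qquad y_k=h(x_k)+v_k,\qquad a_k=g(\hat x_k)+\epsilon_k .
\end{equation}
Here $x_k\in\R^n$ is the defender's state, $y_k\in\R^p$ is the adversary's measurement, $\hat x_k\in\R^n$ is its estimate, and $a_k\in\R^{n_a}$ is the observed action. The three noises are independent white Gaussian sequences with positive definite covariances $Q$, $R$ and $\Sigma_\epsilon$. We choose units so that $R=I$ and $\Sigma_\epsilon\succeq I$. The defender knows $f$, $h$ and $Q$, but not $g$, $\Sigma_\epsilon$ or the forward filter.

Denote the optimal forward estimate and its finite-window version by
\[
\bar x_k=\E[x_k\mid y_j,\ j\le k],\qquad F_M(y_{1:M})=\E[x_M\mid y_{1:M}].
\]
We make the following assumptions on the system.\\
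\textit{A1) Stable dynamics.} The function $f$ is continuous, $\|f(x)\|_*\le\lambda\|x\|_*+C$ for some norm $\|\cdot\|_*$ and some $\lambda<1$, and the state process is stationary.\\
\textit{A2) Regular sensor.} The function $h$ consists of the first $p$ components of a bijection $\Lambda:\R^n\to\R^n$ such that $\Lambda$ and $\Lambda^{-1}$ are Lipschitz.\\
\textit{A3) Forgetting of the optimal filter.} For some $c_0\in(0,1]$ and all $M\ge1$, $(\E\|\bar x_M-F_M(y_{1:M})\|^2)^{1/2}\le Ce^{-c_0M}$.

Assumption A2 covers every linear sensor of full row rank. Assumption A3 says that the minimum MSE converges geometrically to its steady-state value. With a linear sensor, it holds for stable affine $f$ by Kalman filter theory \cite[Ch.~4]{am}, and for periodic $f$ by Lemma~\ref{lem:periodic}.

An \textit{adversary} consists of $\Sigma_\epsilon$, a measurable $g$, and measurable maps $\hat x_k=T_k(\omega,y_k,y_{k-1},\ldots)$, where $\omega$ is an independent private random variable. All forward filters in \cite{part2} have this form. The defender produces $\hat{\hat x}_k$ from $(x_{1:k},a_{1:k})$. Fix $\kappa\in(0,1]$, let $m=\lfloor\kappa\log N\rfloor$, and write $\Eb=N^{-1}\sum_{k=m+1}^{m+N}\E$ for the time-averaged expectation.

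Some link between $\hat x_k$ and $x_k$ is needed. Otherwise, applying a bijection to $\hat x_k$ and undoing it inside $g$ would change the target and leave the data unchanged. The link we use is that the adversary tracks the defender. Let $\mathcal{A}(\Delta)$ be the class of adversaries with excess MSE
\begin{equation}\label{eq:excess}
\Eb\|\hat x_k-x_k\|^2-\E\|\bar x_0-x_0\|^2=\Eb\|\hat x_k-\bar x_k\|^2\le\Delta
\end{equation}
that also satisfy, for all $k\ge0$ and $l\ge1$,
\begin{equation}\label{eq:moments}
\E\|\hat x_k\|^4\le B,\qquad \E\prod_{j=k+1}^{k+l}(1+\|a_j\|)\le B^l .
\end{equation}
Here $B$ is any sufficiently large known constant. For example, the second bound holds for a suitable $B$ whenever $g$ is bounded.

The regret of an inverse filter and the minimax regret are
\[
\mathrm{Reg}_N=\Eb\|\hat x_k-\hat{\hat x}_k\|^2-\inf_\psi\Eb\|\hat x_k-\psi(x_{k-m+1:k},a_{k-m+1:k})\|^2,\qquad
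\cR_N(\Delta)=\inf_{\text{filters}}\ \sup_{\mathcal{A}(\Delta)}\mathrm{Reg}_N .
\]
The benchmark $\psi$ is an arbitrary measurable function and is chosen with full knowledge of the adversary.

\section{Universal Inverse Filter}\label{sec:uif}
The adversary sees only the sum $h(x_k)+v_k$. Its response to its own measurement noise is therefore the same as its response to a displacement of the defender, and the defender observes the latter. A kernel turns this fact into a nearly unbiased estimate of the gradient of the unobserved MSE, provided that the target is a polynomial in the measurement noise.

We work in the coordinates $z_k=\Lambda(x_k)$. For a block $Z$ of consecutive states, $\theta(Z)$ denotes the corresponding block of noise-free measurements, which is a coordinate projection of $Z$. The density of $Z$ given the preceding state $z$ is $q(Z|z)$. Put
\[
Z_k=z_{k-m+1:k},\qquad V_k=v_{k-m+1:k},\qquad A_k=a_{k-m+1:k},\qquad \xi_k=(Z_k,A_k).
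\]

\subsection{Polynomial surrogate}
Define
\[
\cE(D)=\inf_P\E\|\bar x_0-P\|,
\]
where $P$ ranges over polynomials of degree at most $D$ in finitely many components of $v_0,v_{-1},\ldots$, with coefficients that are measurable functions of $x$. Its finite-window version is
\[
\cE_M(D)=\E\min_{\deg P\le D}\int\|F_M(\theta(z_{1:M})+V)-P(V)\|\,\gamma_1(V)\,dV .
\]
Fixing $x$ and the older noises leaves a polynomial in the last $M$ noises. Hence the triangle inequality and A3 give
\begin{equation}\label{eq:window}
|\cE_M(D)-\cE(D)|\le Ce^{-c_0M}.
\end{equation}
Let $P_Z$ be a measurable choice of minimizer for $M=D=m$ and $z_{1:m}=Z$. It depends only on the known system.

\subsection{Deconvolving kernel}
For a polynomial $P$ on $\R^d$, let $S$ be the polynomial of the same degree with $P\gamma_1=S(-\nabla)\gamma_1$. With $\mathcal{L}$ the Laplacian, define the polynomial $\K P$ by
\[
\gamma_\tau\,\K P=\sum_{l=0}^{J}\frac{(-\tau/2)^l}{l!}\,\mathcal{L}^l S(-\nabla)\gamma_\tau .
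\]
The operator $\K$ is linear and acts componentwise on vectors. Lemma~\ref{lem:kernel} shows that $(\gamma_\tau\K P)*\gamma_1$ is close to $P\gamma_1$. The constants $\tau$ here and $C_0$ below are given by Lemma~\ref{lem:model}.

\subsection{Recursion}
The filter maintains a function $\psi_k$ of a query window $\xi=(Z,A)$, where $A=(A^{1},\ldots,A^{m})$. Set
\[
J=(p+n_a+5)m,\qquad r=(\cE_m(m)+e^{-c_0m})^{-1/3},
\]
so that $c\le r\le e^{m/3}$. Let $\chi_k(\xi)$ be the indicator of the conditions
\[
\|z_{k-m}\|^2+\|Z\|^2\le C_0m,\qquad \prod_{j=1}^m(1+\|A^{j}\|)\le(eB)^m .
\]
The gradient estimate is
\begin{equation}\label{eq:grad}
G_k(\xi)=\chi_k(\xi)\,\frac{q(Z|z_{k-m})}{q(Z_k|z_{k-m})}\,\gamma_\tau(Z_k-Z)\;\K[\psi_k(\xi)-P_Z]\big(\theta(Z_k-Z)\big)\;(\gamma_\tau\K1)(A-A_k),
\end{equation}
where $\psi_k(\xi)$ is treated as a constant polynomial. Algorithm~\ref{alg:uif} gives the recursion. It does not use $\Delta$.

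\begin{algorithm}
\caption{U-IF recursion}\label{alg:uif}
\begin{algorithmic}[1]
\State Set $\psi_k\equiv0$ for $m<k\le2m$.
\For{$k=m+1,\ldots,m+N$}
\State Output $\hat{\hat x}_k=\chi_k(\xi_k)\,\psi_k(\xi_k)$.
\State Set $\psi_{k+m}(\xi)=\mathrm{clip}_r\big(\psi_k(\xi)-N^{-1/2}G_k(\xi)\big)$ for all $\xi$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}
The update is pointwise in $\xi$. Hence $\psi_k(\xi_k)$ is obtained by one pass over the stored data with $\xi=\xi_k$, and no grid is needed. We do not address the cost of computing $P_Z$.
\end{remark}

\section{Regret Analyses}\label{sec:regret}
\subsection{Achievability}
\begin{theorem}[Regret of U-IF]\label{thm:upper}
Let A1--A3 hold. There is $\kappa_0\in(0,1]$ such that, for each $\kappa\le\kappa_0$, all large $N$, every $\Delta\ge0$ and every adversary in $\mathcal{A}(\Delta)$, U-IF satisfies
\[
\mathrm{Reg}_N\le\Delta+C\,\cE(\kappa\log N)^{2/3}+CN^{-c}.
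\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:upper}. \end{proof}

We fix such a $\kappa$ from now on. Theorem~\ref{thm:degree} below shows that $\cE(D)\to0$.

\begin{remark}
Suppose that $(x_k,\hat x_k,a_k)$ is stationary. By martingale convergence, the benchmark error tends to that of the optimal inverse filter, which uses the entire past. Orthogonality then gives
\[
\limsup_{N\to\infty}\Eb\big\|\hat{\hat x}_k-\E[\hat x_k\mid x_j,a_j,\ j\le k]\big\|^2\le\Delta .
\]
In particular, against an optimal forward filter, U-IF converges to the optimal inverse filter without knowing $g$.
\end{remark}

\subsection{Converse}
\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let A1--A3 hold. For all large $N$ and every $\Delta\in(0,1]$,
\[
\cR_N(\Delta)\ge\Delta+\frac{c\,\cE(C\log N)^{C}}{\log^2N}-CN^{-c}.
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:lower}. \end{proof}

Thus $\cR_N(\Delta)\to\Delta$. In the limit, the worst-case loss that an adversary inflicts by keeping its design secret equals the tracking accuracy that it gives up.

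\begin{remark}
The adversaries in the proof use $g(\hat x)=\cos(([\hat x]_1-s)/\eta)\,e_1$ with small $\eta$. Theorem~\ref{thm:lower} does not exclude faster rates when a fixed smoothness bound on $g$ is known.
\end{remark}

\section{Linear versus Non-Linear Systems}\label{sec:rates}
\subsection{Regular sensors}
It remains to evaluate $\cE(D)$. We call $f$ periodic if it is invariant under a full-rank lattice of translations.

\begin{theorem}[Polynomial approximation of the optimal filter]\label{thm:degree}
Let A1--A3 hold and $D\ge1$. Then $\cE(D)\le Ce^{-cD^{1/3}}$. If $h(x)=Hx$, the following also hold.\\
\textit{1)} If $f$ is affine, then $\cE(D)=0$.\\
\textit{2)} If $f$ is periodic, then $\cE(D)\le Ce^{-c\sqrt D}$.\\
\textit{3)} If $\{Hx_k\}$ is not a Gaussian process, then $\cE(D)\ge ce^{-C\sqrt D}$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:degree}. \end{proof}

\begin{corollary}[Rate dichotomy]\label{cor:rates}
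Let A1 and A3 hold and $h(x)=Hx$ with $H$ invertible. The following hold for all large $N$, uniformly in $\Delta\in(0,1]$. If $f$ is affine, then $|\cR_N(\Delta)-\Delta|\le N^{-c}$. Otherwise,
\[
\exp\big(-C(\log N)^{1/2}\big)\le\cR_N(\Delta)-\Delta\le\exp\big(-c(\log N)^{1/3}\big).
\]
If $f$ is periodic and non-constant, then $\cR_N(\Delta)-\Delta=\exp(-\Theta(\sqrt{\log N}))$. U-IF attains all the upper bounds.
\end{corollary}
\begin{proof}
If $\{Hx_k\}$ is Gaussian, then so is $(x_0,x_1)$, and $f(x_0)=\E[x_1|x_0]$ is almost surely affine in $x_0$. Since $x_0$ has full support and $f$ is continuous, $f$ is affine. Now substitute Theorem~\ref{thm:degree} into Theorems~\ref{thm:upper} and~\ref{thm:lower}.
\end{proof}

\begin{remark}
For example, let $y_k=x_k+v_k$ and $0<\alpha<1$. The rate is polynomial for $f(x)=\alpha x$ and is $\exp(-\Theta(\sqrt{\log N}))$ for $f(x)=\alpha\sin x$. We have not determined the exact exponent for general non-linear $f$.
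\end{remark}

\subsection{Constant-modulus sensors}
The FM demodulator in \cite[Sec.~VI]{part2} measures the sine and cosine of a phase. Such a sensor violates A2, and the next result shows that A2 cannot simply be dropped. The amplitude of the measurement affects the adversary's estimate, but the defender's motion has no influence on its distribution.

\begin{theorem}[No universal filter for constant-modulus sensors]\label{thm:fm}
Let A1 and A3 hold and let $\|h(x)\|$ be constant. Assume that $\bar x_0\ne\E[x_0\mid y_j,\ j<0]$ with positive probability. Then $\cR_N(\Delta)\ge\Delta+c$ for all large $N$ and all $\Delta\in(0,1]$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:fm}. \end{proof}

\section{Summary}\label{sec:summary}
We studied inverse filtering when the forward filter and the action function are unknown. For regular sensors, the limiting cost of this ignorance is exactly the adversary's excess tracking error, and U-IF attains it. The amount of data needed is governed by polynomial approximation of the optimal forward filter. With an invertible linear sensor, it is polynomial for affine dynamics and quasi-polynomial, but not polynomial, for all others. Saturating sensors, non-stationary defenders and the exact exponent in Corollary~\ref{cor:rates} remain open.

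\appendices

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\subsection{Preliminaries}
\begin{lemma}\label{lem:model}
Under A1 and A2, there are $C_0>0$ and $\tau\in(0,1/4]$ such that the following hold for all $M\ge1$ and all blocks $Z,Z'$ of length $M$.\\
\textit{1)} $\E\exp(c\|z_{0:M}\|^2)\le e^{CM}$ and $\Pr(\|z_{0:M}\|^2>C_0M)\le e^{-M}$.\\
\textit{2)} $q(Z|z)\le e^{CM}$.\\
\textit{3)} $\gamma_\tau(Z'-Z)\le e^{CM}q(Z'|z)$ whenever $\|z\|^2\le C_0M$ and $\|Z\|^2\le C_0M$.
\end{lemma}
\begin{proof}
Iterating A1 and using stationarity gives $\|x_k\|_*\le\sum_{i\ge0}\lambda^i(C+\|w_{k-1-i}\|_*)$. In particular, A1 alone implies that $x_k$ has all moments. By the Cauchy--Schwarz inequality, $\|z_{0:M}\|^2\le CM+\sum_ic_i\|w_i\|^2$ with $0\le c_i\le C$ and $\sum_ic_i\le CM$. Independence of the $w_i$ and Markov's inequality give 1).

The Jacobian determinant of $\Lambda^{-1}$ lies between two positive constants in absolute value almost everywhere, and $f$ grows at most linearly. So a version of the density satisfies
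\[
e^{-C(M+\|z\|^2+\|Z'\|^2)}\le q(Z'|z)\le e^{CM}.
\]
This gives 2). For 3), use $\|Z'\|^2\le2\|Z\|^2+2\|Z'-Z\|^2$ and take $1/(2\tau)\ge2C$.
\end{proof}

\begin{lemma}\label{lem:kernel}
Let $P$ be a polynomial of degree at most $D$ on $\R^d$, and put $\rho_P=(\gamma_\tau\K P)*\gamma_1-P\gamma_1$. Then
\[
\int\|\K P\|^2\gamma_\tau\le e^{C(D+d+J)}\|P\|_\gamma^2,\qquad
\int\|\rho_P\|\le\Big(\int\frac{\|\rho_P\|^2}{\gamma_{1+\tau}}\Big)^{1/2}\le2^{D+d-J}\|P\|_\gamma .
\]
\end{lemma}
\begin{proof}
It suffices to treat scalar $P$. For $S(\zeta)=\sum_\alpha S_\alpha\zeta^\alpha$, put $|S|_t^2=\sum_\alpha\alpha!\,S_\alpha^2t^{-|\alpha|}$. Orthogonality of the Hermite polynomials gives $\int(S(-\nabla)\gamma_t)^2/\gamma_t=|S|_t^2$.

In the norm $|\cdot|_1$, multiplication by $\zeta^T\zeta$ is the adjoint of $\mathcal{L}$. For $S$ homogeneous of degree $j$,
\[
\mathcal{L}(\zeta^T\zeta\,S)=\zeta^T\zeta\,\mathcal{L}S+(2d+4j)S .
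\]
So the squared norm $n_j$ of this multiplication on degree $j$ satisfies $n_j\le n_{j-2}+2d+4j$, with $n_{-1}=n_{-2}=0$. By induction, $n_j\le(j+2)(j+d)\le(j+d+1)^2$.

Now let $S$ correspond to $P$, so that $|S|_1=\|P\|_\gamma$, and put $S_l=(-\tau/2)^l(\zeta^T\zeta)^lS/l!$. Since $\tau\le1/4$,
\[
|S_l|_1\le\tau^l\binom{D+d+l-1}{l}\|P\|_\gamma\le2^{D+d-l}\|P\|_\gamma .
\]
We have $\gamma_\tau\K P=\sum_{l\le J}S_l(-\nabla)\gamma_\tau$ and $|S_l|_\tau\le\tau^{-(D+2l)/2}|S_l|_1$, which gives the first bound.

The series $\sum_{l\ge0}S_l(-\nabla)\gamma_{1+\tau}$ converges in $L^2(1/\gamma_{1+\tau})$, hence in $L^1$. Its Fourier transform at frequency $u$ is $S(-iu)e^{\tau\|u\|^2/2}e^{-(1+\tau)\|u\|^2/2}$, so its sum is $P\gamma_1$. Thus $\rho_P=-\sum_{l>J}S_l(-\nabla)\gamma_{1+\tau}$, and $|S_l|_{1+\tau}\le|S_l|_1$ gives the last bound. The remaining inequality is Cauchy--Schwarz.
\end{proof}

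Write $\epsilon_k=\epsilon_k'+\epsilon_k''$ with independent Gaussian terms and $\epsilon_k'\sim\mathcal{N}(0,I)$, and include the whole sequence $\epsilon''$ in $\omega$. Let $\cF_k$ be generated by $\omega$ and $(x_j,v_j,\epsilon'_j)_{j\le k}$. The functions $\psi_k$ and $\chi_k$ are $\cF_{k-m}$-measurable.

\begin{lemma}\label{lem:grad}
Let $\phi$ be an $\cF_{k-m}$-measurable random function of $\xi$ with $\|\phi\|\le2r$. Then
\begin{gather*}
\Big|\E\int G_k^T\phi\,d\xi-\E\big[\chi_k(\xi_k)\,(\psi_k(\xi_k)-P_{Z_k}(V_k))^T\phi(\xi_k)\big]\Big|\le Cr^2e^{-m},\\
\E\int\|G_k\|^2d\xi\le r^2e^{Cm}.
\end{gather*}
\end{lemma}
\begin{proof}
Gaussian hypercontractivity \cite[Ch.~5]{janson} states that the $L^4(\gamma_1)$ norm of a polynomial of degree at most $m$ is at most $3^{m/2}$ times its $L^2(\gamma_1)$ norm. By H\"older's inequality, its $L^2$ norm is then at most $3^m$ times its $L^1$ norm. The $L^1$ norm of $P_Z$ is at most twice that of the function it approximates. Hence
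\begin{equation}\label{eq:Pnorm}
\E\|P_{Z_k}\|_\gamma^2\le C9^m .
\end{equation}

Condition on $\cF_{k-m}$. Then $A_k=U(\theta(Z_k)+V_k)+\epsilon'_{k-m+1:k}$ for a fixed measurable function $U$. The variables $Z_k$, $V_k$ and $\epsilon'_{k-m+1:k}$ are independent, with densities $q(\cdot|z_{k-m})$, $\gamma_1$ and $\gamma_1$. Write $W=\psi_k(\xi)-P_Z$. The second expectation in the lemma has conditional value $\int\Gamma^T\phi\,d\xi$, where
\[
\Gamma(\xi)=\chi_k(\xi)\,q(Z|z_{k-m})\int(W\gamma_1)(V)\;\gamma_1\big(A-U(\theta(Z)+V)\big)\,dV .
\]
In \eqref{eq:grad}, the denominator cancels the density of $Z_k$. Substituting $V=\theta(Z_k-Z)+V_k$ gives
\[
\E[G_k(\xi)|\cF_{k-m}]=\chi_k(\xi)\,q(Z|z_{k-m})\int(W\gamma_1+\rho_W)(V)\;(\gamma_1+\rho_1)\big(A-U(\theta(Z)+V)\big)\,dV .
\]
The bounds $\|W\|\le r+\|P_Z\|$ and $\|\rho_W\|\le r|\rho_1|+\|\rho_{P_Z}\|$ do not depend on $A$. Our choice of $J$ makes each factor $2^{D+d-J}$ in Lemma~\ref{lem:kernel} at most $16^{-m}$. Integrating the difference of the last two displays over $A$, $V$ and $Z$, in this order, bounds its expected $L^1(d\xi)$ norm by
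\[
3\cdot16^{-m}(r+\E\|P_{Z_k}\|_\gamma)\le Cre^{-m}.
\]
This proves the first claim.

For the second claim, use $\|\K W\|\le r|\K1|+\|\K P_Z\|$. Integration over $A$ contributes $\int(\gamma_\tau\K1)^2\le e^{Cm}$. By Lemma~\ref{lem:model}(3) and Lemma~\ref{lem:kernel}, the expectation over $Z_k$ then leaves at most $e^{Cm}q(Z|z_{k-m})^2(r^2+\|P_Z\|_\gamma^2)$. Integrate over $Z$ and apply Lemma~\ref{lem:model}(2) and \eqref{eq:Pnorm}.
\end{proof}

\subsection{Proof of the theorem}
The best benchmark $\psi^*$ is the conditional mean of $\hat x_k$ given $\xi_k$ under the time-averaged law. Hence $\Eb\|\psi^*(\xi_k)\|^4\le B$. By orthogonality, the MSE of $\psi=\mathrm{clip}_r\psi^*$ exceeds that of $\psi^*$ by at most $B/r^2$.

Every $G_k$ is supported on
\[
\mathcal{D}=\Big\{\xi:\ \|Z\|^2\le C_0m,\ \prod\nolimits_j(1+\|A^j\|)\le(eB)^m\Big\}.
\]
This set has volume at most $e^{Cm}$. Indeed, the ball has such a volume, and the indicator of the second condition is at most $\prod_j(eB/(1+\|A^j\|))^{n_a+1}$. Since clipping is non-expansive,
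\[
\int_{\mathcal{D}}\|\psi_{k+m}-\psi\|^2\le\int_{\mathcal{D}}\|\psi_k-\psi\|^2-\frac{2}{\sqrt N}\int G_k^T(\psi_k-\psi)+\frac1N\int\|G_k\|^2 .
\]
Sum over $k$. The sum telescopes in each residue class modulo $m$, and the initial terms total at most $mr^2\,\mathrm{vol}(\mathcal{D})$. From now on, evaluate all functions at $\xi_k$ and write $P_k=P_{Z_k}(V_k)$. Lemma~\ref{lem:grad} with $\phi=\psi_k-\psi$ gives
\begin{equation}\label{eq:linreg}
2\Eb\big[\chi_k(\psi_k-P_k)^T(\psi_k-\psi)\big]\le r^2e^{Cm}N^{-1/2}+Cr^2e^{-m}.
\end{equation}
Using $2u^Tu'-\|u'\|^2\le\|u\|^2$, we have pointwise
\begin{align*}
\|\hat x_k-\psi_k\|^2-\|\hat x_k-\psi\|^2&=2(\psi_k-\hat x_k)^T(\psi_k-\psi)-\|\psi_k-\psi\|^2\\
&\le2(\psi_k-P_k)^T(\psi_k-\psi)+4r\|P_k-\bar x_k\|+\|\bar x_k-\hat x_k\|^2 .
\end{align*}
By A3 and the choice of $r$, $\E\|P_k-\bar x_k\|\le Cr^{-3}$. By Lemma~\ref{lem:model}(1) and \eqref{eq:moments}, $\Pr(\chi_k=0)\le2e^{-m}$. On that event U-IF outputs zero, which costs at most $Ce^{-m/2}$. Together with \eqref{eq:excess} and \eqref{eq:linreg}, this gives
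\[
\mathrm{Reg}_N\le\Delta+Cr^{-2}+Ce^{-m/2}+Cr^2e^{-m}+r^2e^{Cm}N^{-1/2}.
\]
The constants here do not depend on $\kappa$, and $r^2\le e^{2m/3}$. So the last term is at most $N^{-1/4}$ if $\kappa_0$ is small. Finally, $r^{-2}\le\cE(m)^{2/3}+Ce^{-cm}$ by \eqref{eq:window}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\subsection{Preliminaries}
The next lemma considers an adversary that signals a function $b$ of its measurements with an unknown sign. If $\E[b|x]$ is very small, the defender cannot learn the sign.

\begin{lemma}\label{lem:twopoint}
Let A1 and A3 hold and $1\le L\le m$. Let $b=b(y_{1:L})\in[-1,1]$ and $\varphi=\varphi(x_{1:L})\in\R^n$ with $\E\|\varphi\|^2\le1$. Put
\[
\beta^2=\E\big[(\E[b|x])^2\big],\qquad \mu=\E\big[b\,F_L(y_{1:L})^T\varphi\big].
\]
Then, for large $N$ and all $\Delta\in(0,1]$,
\[
\cR_N(\Delta)\ge\Delta+\frac{\mu^2}{8L^2}-C(N\beta)^{1/3}-Ce^{-c_0L}.
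\]
\end{lemma}
\begin{proof}
\textit{Adversaries.} Call the times $L,2L,\ldots$ active. At an active time $t$, the adversary uses fresh randomness to draw $s_t\in\{-1,1\}$ with mean $b(y_{t-L+1:t})$. At other times $s_k=0$. For signs $\sigma,\sigma'$, consider
\begin{equation}\label{eq:ideal}
\hat x_k=\bar x_k+\sigma'\sqrt\Delta\,e_1,\qquad a_k=\sigma s_ke_1+\epsilon_k,\qquad\Sigma_\epsilon=I .
\end{equation}
This is a limit of adversaries in $\mathcal{A}(\Delta)$. For small $\eta>0$, move $[\bar x_k]_1$ by at most $\pi\eta$ to a point $u$ with $\cos(u/\eta)=\sigma s_k$. Then add $s=\sigma'(\sqrt\Delta-\pi\eta)$, and take $g(\hat x)=\cos(([\hat x]_1-s)/\eta)\,e_1$. Conditions \eqref{eq:excess} and \eqref{eq:moments} hold. The actions are exactly those in \eqref{eq:ideal}, and the estimates differ from \eqref{eq:ideal} by at most $2\pi\eta$. Letting $\eta\to0$, it suffices to bound the regret against \eqref{eq:ideal}, averaged over independent uniform signs $\sigma,\sigma'$.

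Put $X_k=F_L(y_{k-L+1:k})$, $X_k^0=\E[X_k|x]$ and $\mathsf{v}=\E\|X_k-X^0_k\|^2$. Replacing $\bar x_k$ by $X_k$ changes a root-MSE by at most $Ce^{-c_0L}$.

\textit{Error of any inverse filter.} Fix $k>m$ and let $t$ be the last active time up to $k$. Given $x$, the earlier active signs are independent of one another and of $(X_k,s_t)$. Each can be coupled to a fair sign with mismatch probability at most $\E|\E[b|x]|/2\le\beta/2$. Let $\tilde a$ be $a_{1:k}$ with these fair signs substituted. Then $\Pr(\tilde a\ne a_{1:k})\le N\beta$. Since $\sigma$ is uniform, $\tilde a$ is independent of $(x,X_k)$.

Let $\zeta=\E[X_k-X_k^0\mid x,a_{1:k}]$ and let $u(x,a_{1:k})$ be a unit vector in its direction. Then
\[
\E\|\zeta\|=\E\big[(X_k-X^0_k)^T(u(x,a_{1:k})-u(x,\tilde a))\big]\le C\sqrt{N\beta}.
\]
Hence $\E\|\zeta\|^2\le(\E\|\zeta\|)^{2/3}(\E\|\zeta\|^4)^{1/3}\le C(N\beta)^{1/3}$. The minimum MSE for $X_k$ given $(x,a_{1:k})$ is $\mathsf{v}-\E\|\zeta\|^2$. The data do not depend on $\sigma'$, so averaging over $\sigma'$ adds exactly $\Delta$. Every inverse filter therefore has average MSE at least
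\[
\Delta+\mathsf{v}-C(N\beta)^{1/3}-Ce^{-c_0L}.
\]

\textit{Error of the benchmark.} Let $\alpha\ge1/(2L)$ be the fraction of active times among $m+1,\ldots,m+N$. Consider the window rule
\[
\psi=X_k^0+\sigma'\sqrt\Delta\,e_1+\tfrac12\alpha\mu\,\sigma[a_k]_1\,\varphi(x_{k-L+1:k}).
\]
The correlation $\E[(X_k-X_k^0)^T\varphi\,\sigma[a_k]_1]$ is zero at inactive times and is within $C\beta$ of $\mu$ at active times. Also, $\E[[a_k]_1^2\|\varphi\|^2]\le2$ and $|\mu|\le C$. So the MSE of $\psi$ is at most $\mathsf{v}-\alpha^2\mu^2/2+C\beta+Ce^{-c_0L}$. Subtracting proves the lemma.
\end{proof}

\subsection{Proof of the theorem}
Let $D=\lceil C_2\log N\rceil$, $\delta=\cE(D)$ and $M=\lceil C_1\log(e+1/\delta)\rceil$, with large constants $C_1,C_2$. If $\delta=0$ or $M\ge m$, then $\delta\le CN^{-c}$, and Lemma~\ref{lem:twopoint} with $b=0$ and $L=m$ proves the claim. So assume $M<m$, and note that $c\delta^{C_1}\le e^{-M}\le\delta$. Write
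\[
y'=y_{1:m-M},\qquad Y=y_{m-M+1:m},\qquad z=z_{m-M},\qquad Z=z_{m-M+1:m}.
\]

\textit{Step 1: A trajectory where approximation fails.} Let
\[
d_i(y',\theta)=\min_{\deg P\le D}\int\big|[F_m(y',Y)]_i-P(Y)\big|\,\gamma_1(Y-\theta)\,dY .
\]
By A3 and \eqref{eq:window}, $\sum_i\E\,d_i(y',\theta(Z))\ge\delta-Ce^{-c_0M}$. Since $\E\,d_i^2\le C$, the event $\|z\|^2+\|Z\|^2>C_0M$ contributes at most $Ce^{-M/2}$. For large $C_1$, there is therefore an $i$ whose contribution from the complementary event is at least $\delta/(2n)$.

Given $(y',z)$, the density of $Z$ is at most $e^{CM}$, and the ball $\|Z\|^2\le C_0M$ has volume at most $e^{CM}$. So there is $Z^0$ in this ball such that, with $\theta^0=\theta(Z^0)$,
\begin{equation}\label{eq:fail}
\int d_i(y',\theta^0)\,\nu(dy')\ge e^{-C_3M},\qquad\text{where }\nu(dy')=\Pr(\|z\|^2\le C_0M,\ y'\in dy').
\end{equation}
The measure $\nu$ has a positive Lebesgue density.

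Put $W=\mathbf{1}\{\|z\|^2\le C_0M\}\,\gamma_\tau(Z-Z^0)/q(Z|z)$. By Lemma~\ref{lem:model}(3), $W\le e^{CM}$. For any polynomial $\Pi$ and square-integrable $\Phi(y',Y)$,
\begin{equation}\label{eq:tilt}
\E\big[W\,\Pi(\theta(Z)-\theta^0)\,\Phi(y',Y)\big]=\iint\Phi(y',Y)\,\big((\Pi\gamma_\tau)*\gamma_1\big)(Y-\theta^0)\,dY\,\nu(dy').
\end{equation}
Taking $\Pi=1$ gives
\begin{equation}\label{eq:Fbound}
\iint\|F_m(y',Y)\|^2\gamma_{1+\tau}(Y-\theta^0)\,dY\,\nu(dy')\le e^{CM}.
\end{equation}

\textit{Step 2: The signal.} Work in $L^1(\gamma_1(Y-\theta^0)\,dY\,\nu(dy'))$, which contains $[F_m]_i$ by \eqref{eq:Fbound}. Consider the subspace of polynomials in $Y$ of degree at most $D$ whose coefficients are bounded functions of $y'$. By \eqref{eq:fail}, its distance from $[F_m]_i$ is at least $e^{-C_3M}$. The Hahn--Banach theorem gives $b(y',Y)\in[-1,1]$ such that
\begin{equation}\label{eq:dual}
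\iint b\,[F_m]_i\,\gamma_1(Y-\theta^0)\,dY\,\nu(dy')\ge e^{-C_3M},
\end{equation}
and such that, for almost every $y'$, $b(y',\cdot)$ is orthogonal under $\gamma_1(\cdot-\theta^0)$ to all polynomials of degree at most $D$.

\textit{Step 3: The signal is hidden.} Put $t=\theta(Z)-\theta^0$. The degree-$j$ Hermite component of the ratio $\gamma_1(Y-\theta(Z))/\gamma_1(Y-\theta^0)$ has squared norm $\|t\|^{2j}/j!$. Hence
\[
(\E[b\mid x,y'])^2\le\sum_{j>D}\frac{\|t\|^{2j}}{j!}\le e^{-D+e\|t\|^2}.
\]
This is at most $e^{-D/2}$ when $\|t\|^2\le D/6$. By Lemma~\ref{lem:model}(1), the opposite event has probability at most $e^{CM-cD}$. Since $M<\log N$, a large $C_2$ gives $\beta\le N^{-2}$.

\textit{Step 4: The signal is useful.} Let $\varphi_0=W\,(\K1)(\theta(Z)-\theta^0)$, now with $J=\lceil C_4M\rceil$. By \eqref{eq:tilt}--\eqref{eq:dual}, Lemma~\ref{lem:kernel} and the Cauchy--Schwarz inequality,
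\[
\E\big[b\,[F_m]_i\,\varphi_0\big]\ge e^{-C_3M}-2^{pM-J}e^{CM}\ge\tfrac12e^{-C_3M}
\]
for large $C_4$. Moreover, $\E\varphi_0^2\le e^{CM}\int(\K1)^2\gamma_\tau\le e^{CM}$. Thus $\varphi=e_i\varphi_0/(\E\varphi_0^2)^{1/2}$ has $\mu\ge e^{-CM}\ge c\delta^C$. Lemma~\ref{lem:twopoint} with $L=m$ completes the proof. \hfill$\square$

\section{Proof of Theorem~\ref{thm:degree}}\label{app:degree}
\subsection{Preliminaries}
In the first two lemmas, $y=y_{1:M}$, $\theta=\theta(z_{1:M})$, $d=pM$, and $\E^y$ is the conditional expectation given $y$.

\begin{lemma}\label{lem:deriv}
Under A1 and A2, $\E\|\nabla^jF_M(y)\|^2\le(CM^3)^j$ for $1\le j\le M$. If $\mathrm{Cov}(\theta|y)\preceq s^2I$ for a constant $s$, all $M$ and all $y$, the bound improves to $(CM^2)^j$.
\end{lemma}
\begin{proof}
The posterior is an exponential family with parameter $y$ and statistic $\theta$. So $\nabla^jF_M$ is the posterior joint cumulant of $x_M$ and $j$ copies of $\theta$. By shift invariance, we may replace $\theta$ by $\theta-y=-V$, where $V=v_{1:M}$.

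The moment--cumulant formula is a sum over partitions of $j+1$ elements, with coefficients of total absolute value at most $(j+1)^{j+1}$. By H\"older's inequality, each product of moments has norm at most $(\E^y\|x_M\|^2\,\E^y\|V\|^{2j})^{1/2}$. Hence
\[
\E\|\nabla^jF_M\|^2\le(j+1)^{2j+2}\big(\E\|x_M\|^4\,\E\|V\|^{4j}\big)^{1/2}\le C(j+1)^{2j+2}(d+4j)^j\le(CM^3)^j .
\]

Now assume the covariance bound. Let $\zeta=u+iu'\in\mathbb{C}^d$ with $\|\zeta\|\le1/s$, and put $\tilde\theta=\theta-\E^{y+u}\theta$. The analytic continuation of $F_M$ is
\[
F_M(y+\zeta)=\frac{\E^{y+u}[x_Me^{iu'^T\tilde\theta}]}{\E^{y+u}[e^{iu'^T\tilde\theta}]}.
\]
The denominator has real part at least $1-s^2\|u'\|^2/2\ge1/2$. The log-partition function has Hessian at most $s^2I$, so the posterior at $y+u$ has a density with second moment at most $e^{s^2\|u\|^2}\le e$ relative to the posterior at $y$. Hence $\|F_M(y+\zeta)\|^2\le16\,\E^y\|x_M\|^2$.

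On the unit sphere of $\mathbb{C}^d$, the monomials $\zeta^\alpha$ are orthogonal, with mean square $(d-1)!\,\alpha!/(d-1+|\alpha|)!$. The Taylor coefficients $c_\alpha$ of $F_M$ at $y$ therefore satisfy
\[
\|\nabla^jF_M(y)\|^2=j!\sum_{|\alpha|=j}\alpha!\,\|c_\alpha\|^2\le16\,j!\,\big(s^2(d+j)\big)^j\,\E^y\|x_M\|^2 .
\]
Taking expectations proves the second claim.
\end{proof}

\begin{lemma}\label{lem:periodic}
If $f$ is continuous and periodic and $h(x)=Hx$, then A3 and the covariance bound of Lemma~\ref{lem:deriv} hold.
\end{lemma}
\begin{proof}
Given the measurements up to time $M$, the states $x_{0:M}$ form a Markov chain. Put $S=(Q^{-1}+H^TH)^{-1}$ and $\mu_j=SH^Ty_j$. The transition density from $x_{j-1}=x$ to $x_j=x'$ is proportional to
\[
\exp\Big(-\tfrac12\big\|S^{-1/2}(x'-\mu_j-SQ^{-1}f(x))\big\|^2\Big)\,\ell_j(x'),
\]
where $\ell_j(x')$ is the likelihood of $y_{j+1:M}$ given $x_j=x'$. This likelihood depends on $x'$ only through $f(x')$, so it is periodic. Scale it to have integral one over a bounded lattice cell $\mathcal{C}$, and hence over every translate of $\mathcal{C}$.

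Since $f$ is bounded, the normalizing constant lies in $[c,C]$. The transition density thus lies between $c\,\ell_j(x')\mathbf{1}\{x'\in\mu_j+\mathcal{C}\}$ and $C\ell_j(x')e^{-c\|x'-\mu_j\|^2}$, uniformly in $x$, $y$ and $j$. The upper bound gives $\E^y[\|x_j-\mu_j\|^2\mid x_{j-1}]\le C$. The lower bound shows that every step contracts total variation by a fixed factor. Therefore, for $0\le i<j$, the oscillation of $\E^y[x_j|x_i]$ as a function of $x_i$ is at most $Ce^{-c(j-i)}$.

Both $\bar x_M$ and $F_M(y)$ are averages of $\E^y[x_M|x_0]$ over $x_0$, which proves A3. Also, $\|\mathrm{Cov}(x_i,x_j|y)\|\le Ce^{-c|j-i|}$ for $i,j\ge1$. Summing over $j$ gives the covariance bound.
\end{proof}

\begin{lemma}\label{lem:pole}
Let $\ell$ be entire and positive on $\R$, with at least one complex zero, and let $\ell'/\ell\in L^1(\gamma_1)$. There is $K<\infty$ such that, for all $D\ge1$,
\[
\min_{\deg P\le D}\int|\ell'/\ell-P|\,\gamma_1\ge e^{-K\sqrt D}.
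\]
\end{lemma}
\begin{proof}
Here $K$ denotes constants that depend on $\ell$. Let $P$ attain the minimum $\delta$, and assume $\delta\le1$. By conjugate symmetry, $\ell$ has a zero $t_0$ in the upper half-plane. Put $T=|t_0|+1$.

Expand $P(t)e^{-t^2/2}$ in the orthonormal Hermite functions $\mathsf{h}_j$, $j\le D$. These satisfy $|\mathsf{h}_j|\le1$ on $\R$ \cite{indritz}. Since $\int|P|\gamma_1\le K$, all coefficients are at most $K$ in absolute value. We also have $\mathsf{h}_j''=(t^2-2j-1)\mathsf{h}_j$ and $|\mathsf{h}_j'(0)|\le\sqrt{2j}$. Gronwall's inequality along rays gives $|\mathsf{h}_j(t)|\le e^{K\sqrt D}$ for complex $|t|\le T$. So the entire function $\Phi=\ell'-P\ell$ satisfies
\[
\max_{|t|\le T}|\Phi(t)|\le e^{K\sqrt D},\qquad\int_{-T}^{T}|\Phi|\le K\delta .
\]
Take a small circle around $t_0$ in the open upper half-disc of radius $T$, on which $\ell\ne0$. From any point of this circle, the harmonic measure of the diameter has mass at least some $\omega_0>0$. Its density is at most the half-plane Poisson kernel, hence at most $K$. Subharmonicity of $\log|\Phi|$ and Jensen's inequality give $|\Phi|\le\delta^{\omega_0}e^{K\sqrt D}$ on the circle. On the other hand,
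\[
\frac1{2\pi i}\oint\frac\Phi\ell=\frac1{2\pi i}\oint\frac{\ell'}\ell\ge1 .
\]
Hence $\delta^{\omega_0}e^{K\sqrt D}\ge1$, which proves the lemma.
\end{proof}

\begin{lemma}\label{lem:gauss}
Let A1 hold and $h(x)=Hx$. If the conditional law of $y_0$ given $(y_j)_{j<0}$ is almost surely Gaussian, then $\{Hx_k\}$ is a Gaussian process.
\end{lemma}
\begin{proof}
By stationarity, the hypothesis holds at every time. Condition on $(y_i)_{i\le0}$ and fix $j\ge2$. With $\theta=(Hx_1,\ldots,Hx_{j-1})$, put
\[
\Psi(u,t)=\log\E\big[\exp(u^T\theta-\|\theta\|^2/2+t^THx_j)\mid y_i,\ i\le0\big].
\]
This function is convex. Since $x_j$ is sub-Gaussian, it is at most $\|u\|^2/2+K(1+\|t\|^2)$ for an almost surely finite $K$.

Given also $y_{1:j-1}=u$, the cumulant generating function of $y_j$ is $\Psi(u,t)-\Psi(u,0)+\|t\|^2/2$. It is quadratic in $t$ for almost every $u$, and hence for every $u$ by continuity. Thus
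\[
\Psi(u,t)=\Psi(u,0)+t^T\mu(u)+\tfrac12t^TS(u)t .
\]
Replace $t$ by $st$, divide by $s^2$, and let $s\to\infty$. This shows that $t^TS(u)t$ is convex and bounded above in $u$, so $S$ is constant. Dividing by $s$ instead now shows that $t^T\mu(u)$ is convex in $u$ for every $t$, so $\mu$ is affine.

Hence $(y_j)_{j\ge1}$ is a Gaussian process given $(y_i)_{i\le0}$. The state chain has a positive transition density and an invariant probability, so it converges to that law in total variation from every initial law \cite[Ch.~13]{mt}. The stationary finite-dimensional laws of $\{y_k\}$ are therefore limits of Gaussian laws, and so are Gaussian. Dividing their characteristic functions by that of the noise proves the claim.
\end{proof}

\subsection{Proof of the theorem}
If $F^{(l)}$ are the Hermite components of a function $F$, then
\[
\int\|\nabla^MF\|^2\gamma_1=\sum_ll(l-1)\cdots(l-M+1)\,\|F^{(l)}\|_\gamma^2 .
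\]
Apply this to $F_M(\theta+\cdot)$, truncate at degree $D\ge2M$, and average over $\theta$. This gives
\[
\cE_M(D)^2\le(2/D)^M\,\E\|\nabla^MF_M(y)\|^2 .
\]
For large $D$, take $M=\lfloor cD^{1/3}\rfloor$ with small $c$. Lemma~\ref{lem:deriv} gives $\cE_M(D)\le e^{-M}$, and \eqref{eq:window} gives the general upper bound. Small $D$ is covered by increasing $C$. For periodic $f$, Lemma~\ref{lem:periodic} allows $M=\lfloor c\sqrt D\rfloor$, which proves 2). For affine $f$, every $F_M$ is affine, and \eqref{eq:window} proves 1).

For 3), let $\pi$ be the conditional density of $y_0$ given $(y_j)_{j<0}$. It is the convolution of a probability measure with $\gamma_1$, and differentiation gives Tweedie's formula
\[
H\bar x_0=y_0+\nabla\log\pi(y_0).
\]
By Lemma~\ref{lem:gauss}, the real-analytic function $\log\pi$ is not quadratic with positive probability. By considering a countable dense set of directions, we find a fixed unit vector $u$ such that $\partial_u^3\log\pi\not\equiv0$ with positive probability.

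Write $v_0=v^\perp+tu$ with $t=u^Tv_0$, and condition on $x$, $(v_j)_{j<0}$ and $v^\perp$. Then $t\sim\mathcal{N}(0,1)$. The function $\ell(t)=\pi(Hx_0+v^\perp+tu)$ is entire, with $|\ell(t)|\le Ce^{|t|^2/2}$. A non-zero real-analytic function vanishes identically on only a null set of parallel lines. So $\log\ell$ is not quadratic with positive probability, and then $\ell$ has a zero by Hadamard's factorization theorem.

For any $P$ in the definition of $\cE(D)$, we have $u^TH(\bar x_0-P)=\ell'(t)/\ell(t)-\tilde P(t)$ for a polynomial $\tilde P$ of degree at most $D$. For some deterministic $K$, the conclusion of Lemma~\ref{lem:pole} holds on an event of positive probability. Hence $\E\|\bar x_0-P\|\ge ce^{-K\sqrt D}$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:fm}}\label{app:fm}
By rotation invariance of the noise, $\|y_0\|$ is independent of $x$ and $(y_j)_{j<0}$. Put $x^-=\E[x_0\mid y_j,\ j<0]$. The likelihood of $y_0$ is proportional to $e^{y_0^Th(x_0)}$, so Bayes' rule gives
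\[
\|\bar x_0-x^-\|\le\big(e^{C\|y_0\|}-1\big)\,\E[\|x_0\|\mid y_j,\ j<0].
\]
Hence $\E[\|\bar x_0\|^2\mid\|y_0\|\le s]\to\E\|x^-\|^2$ as $s\to0$. By hypothesis, this limit is strictly less than $\E\|\bar x_0\|^2$. So, for a small fixed $s$, the function $b(y_0)=\Pr(\|y_0\|\le s)-\mathbf{1}\{\|y_0\|\le s\}$ satisfies
\[
\E[b|x]=0,\qquad\E[b\,\bar x_0^Tx_0]=\E[b\,\|\bar x_0\|^2]>0 .
\]
Apply Lemma~\ref{lem:twopoint} with $b(y_L)$ and $\varphi=x_L/(\E\|x_L\|^2)^{1/2}$. Then $\beta=0$, and by A3, $\mu$ has a positive limit as $L\to\infty$. A large fixed $L$ makes $\mu^2/(8L^2)-Ce^{-c_0L}$ positive, and $L\le m$ for all large $N$. \hfill$\square$

\end{document}
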